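\documentclass[11pt,a4paper]{article}
\usepackage[margin=90pt]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{indentfirst}
\usepackage[sf]{titlesec}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{D'Alembert's formula and sidewise profile control\\ of 1-$d$ waves with $BV$ coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short direct proof of Zuazua's sidewise controllability theorem. The theorem concerns a string with $BV$ coefficients, bounded above and below by positive constants, which is initially at rest and is driven by an $L^2$ Neumann control at one end. It states that the free end can be made to follow any $H^1$ profile that starts from zero after a waiting time.

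We build the solution from the free end by d'Alembert's formula, for a piecewise constant impedance. The triangle inequality bounds it independently of the number of layers, and a weak limit concludes. No adjoint system, observability inequality or sidewise energy is needed, and the waiting time obtained is the exact travel time.

The same construction handles arbitrary initial and final data of finite energy. Matching conditions at the endpoints of the profile are then necessary and sufficient if the waiting time equals the travel time. None is needed if it is longer.
\end{abstract}

\section{Introduction and main idea}

A vibrating system often has to be driven from one end so that its other end moves in a prescribed way. This is the sidewise, or nodal, profile control problem. It arises in gas networks \cite{GHS} and was studied for quasilinear hyperbolic systems in \cite{Li}. For strings whose coefficients are only of bounded variation, it was solved by Sara\c{c} and Zuazua \cite{SZ} under Dirichlet conditions and by Zuazua \cite{Z} under Neumann conditions. Both proofs pass by duality to an observability inequality, which is then derived from sidewise energy estimates.

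The homogeneous string needs none of this. If the free end $x=L$ of a solution of $y_{tt}=y_{xx}$ is to follow $p(t)$, one takes
\[
y(x,t)=\tfrac12\,p(t+L-x)+\tfrac12\,p(t-L+x)
\]
and reads off the control at $x=0$. We show that this formula, iterated, proves the theorem of \cite{Z} in the whole $BV$ class. There are three observations.
\begin{itemize}
\item Where the impedance is constant, the two travelling waves are only translated in time, however the speed varies. Their norms do not change.
\item Across a jump of the impedance, the sum of the two norms grows at most by a factor $1+C|\text{jump}|$, by the triangle inequality.
\item Bounded variation keeps the product of these factors bounded, so one can pass to a weak limit.
\end{itemize}

Each ingredient has a history. Reading the control off a solution computed in the space direction goes back at least to Littman \cite{Lit}. It underlies Li's constructive method \cite{Li} and the flatness method of Petit and Rouchon \cite{PR}. Travel time and impedance are the usual variables in 1-$d$ inverse problems \cite{Sy}. The reduction to layered media, with the same factor at each interface, is used by Beli, Ignat and Zuazua to prove dispersive estimates on the line \cite[Section 3, Case 4]{BIZ}, following Banica \cite{Ba}. Our contribution is to observe that these elementary devices suffice for the control theorem.

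Section \ref{s2} states the theorem and compares the proofs. Section \ref{s3} contains the whole proof. Section \ref{s4} treats non-zero initial and final data, and Section \ref{s5} gives a formula for the control.

\section{The sidewise control problem}\label{s2}

The controlled string is described by
\begin{equation}\label{wave}
\left\{~
\begin{aligned}
&\rho(x)y_{tt}-(a(x)y_x)_x=0, && 0<x<L,\ 0<t<T,\\
&y(x,0)=y_0(x),\ y_t(x,0)=y_1(x), && 0<x<L,\\
&y_x(0,t)=u(t),\ y_x(L,t)=0, && 0<t<T.
\end{aligned}
\right.
\end{equation}
Throughout the paper we make the assumptions of \cite{Z}:
\begin{equation}\label{coef}
\rho,a\in BV(0,L),\qquad 0<\rho_0\le\rho\le\rho_1,\quad 0<a_0\le a\le a_1\quad\text{a.e.}
\end{equation}
A \emph{finite energy solution} is a function $y\in C([0,T];H^1(0,L))\cap C^1([0,T];L^2(0,L))$ that takes the initial data and satisfies, as distributions in $t$,
\begin{equation}\label{weak}
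\frac{d}{dt}\int_0^L\rho y_t\varphi\,dx+\int_0^L ay_x\varphi'\,dx=-a(0^+)u(t)\varphi(0)
\quad\text{for all }\varphi\in H^1(0,L).
\end{equation}
Such a function is continuous on $[0,L]\times[0,T]$.

The impedance $\sigma$ and the travel times $\theta$ and $\tau$ are
\[
\sigma=\sqrt{\rho a},\qquad \theta(x)=\int_0^x\sqrt{\rho/a}\,d\xi,\qquad \tau=\theta(L).
\]
By \eqref{coef}, $\sigma$ belongs to $BV(0,L)$. We use its right-continuous representative and denote its total variation by $V$. It takes values between $m=\sqrt{\rho_0a_0}$ and $M=\sqrt{\rho_1a_1}$.

\begin{theorem}\label{main}
Assume \eqref{coef}, and let $y_0=y_1=0$ and $\tau\le t_0<T$. For every $p\in H^1(t_0,T)$ with $p(t_0)=0$ there is a control $u\in L^2(0,T)$ for which \eqref{wave} has a unique finite energy solution, and
\begin{equation}\label{track}
y(L,t)=p(t)\quad\text{for all }t\in(t_0,T).
\end{equation}
Moreover, $\|u\|_{L^2(0,T)}\le \sqrt2\,Ma_0^{-1}e^{V/m}\,\|p\|_{H^1(t_0,T)}$.
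\end{theorem}

\begin{remark}
This statement is related to that of \cite{Z} as follows.
\begin{itemize}
\item Theorem 2.1 of \cite{Z} is the case $t_0=L\beta$, where $\beta=\operatorname{ess\,sup}\sqrt{\rho/a}$. We always have $\tau\le L\beta$, with equality only when $\rho/a$ is constant a.e.
\item The condition $t_0\ge\tau$ cannot be relaxed. Starting from rest, $y(L,t)=0$ for $t\le\tau$ whatever the control (Step 3 in Section \ref{s4}).
\item In \cite{Z}, too, the proof is given for $y_0=y_1=0$, other data being referred to superposition. That reduction needs a matching condition when $L\beta=\tau$. Theorem \ref{general} gives the exact result for all finite energy data.
\end{itemize}
\end{remark}

The proof in \cite{Z}, which refers to \cite{SZ} for its central estimate, has four parts. First, one solves an adjoint problem with a boundary datum in $H^{-1}$, and uses \cite{FCZ} to show that its solution has an $L^2$ trace. Second, one reflects the solution in time, differentiates a sidewise energy over shrinking intervals and applies Gronwall's inequality. This computation involves $\rho'$ and $a'$, which are only measures, so it needs a further justification (see \cite{EIMO} for a recent treatment of such estimates by regularisation). Third, the inequality is moved from the energy norms to weaker ones. Fourth, the control is obtained by minimising a quadratic functional. None of these four parts occurs below.

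The constructive methods just mentioned also avoid duality, but they were developed for regular coefficients. The method of \cite{Li} relies on the theory of classical solutions of forward and sidewise mixed problems. In \cite[Section 4]{SZ} it is carried out for constant coefficients and $t_0>\tau$. The method of \cite{PR} uses the Laplace transform and the Paley--Wiener theorem. Here the sidewise solution is built by hand, using only basic properties of $H^1$ and weak compactness.

\section{The sidewise Cauchy problem}\label{s3}

The wave equation says that $\rho y_t\,dx+ay_x\,dt$ is a closed form. Calling its potential $z$, we obtain the first order system
\begin{equation}\label{sys}
z_x=\rho y_t,\qquad z_t=ay_x.
\end{equation}
The boundary conditions become
\begin{equation}\label{bc}
z(L,t)=0,\qquad \frac{d}{dt}z(0,t)=a(0^+)u(t).
\end{equation}
Tracking a profile therefore means prescribing both $y$ and $z$ on the line $x=L$. We solve this Cauchy problem in the strip $S=(0,L)\times\R$. From now on, $\|\cdot\|$ is the norm of $H^1(\R)$.

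\begin{prop}\label{cauchy}
Let $x_0\in[0,L]$, and let $f,g\in H^1(\R)$ vanish outside a bounded interval $[t_1,t_2]$. Then \eqref{sys} has a solution $(y,z)\in H^1(S)^2$ that equals $(f,g)$ on $x=x_0$, vanishes for $t\notin[t_1-\tau,t_2+\tau]$, and satisfies
\begin{equation}\label{est}
\max\big(m\|y(x,\cdot)\|,\ \|z(x,\cdot)\|\big)\le e^{V/m}\big(M\|f\|+\|g\|\big)
\quad\text{for every }x\in[0,L].
\end{equation}
\end{prop}

\begin{proof}
Since $\rho=\sigma\theta'$ and $a=\sigma/\theta'$, system \eqref{sys} reads
\begin{equation}\label{sys2}
z_x=\sigma\theta'y_t,\qquad \sigma y_x=\theta'z_t.
\end{equation}
Divide $[0,L]$ into $n$ equal closed intervals, called layers, and let $c_j$ be the value of $\sigma$ at the midpoint of layer $j$. We first solve \eqref{sys2} with $\sigma$ replaced by the step function $\sigma_n$ that equals $c_j$ inside layer $j$. The Lipschitz function $\theta$ is left unchanged.

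\smallskip
\emph{Step 1. D'Alembert's formula.} In layer $j$ the system is equivalent to
\[
(c_jy\pm z)_x=\pm\theta'(c_jy\pm z)_t.
\]
Given $y(\xi,\cdot)$ and $z(\xi,\cdot)$ in $H^1(\R)$ at one point $\xi$ of the layer, an $H^1$ solution in the whole layer is thus defined by
\begin{equation}\label{dal}
(c_jy\pm z)(x,t)=(c_jy\pm z)\big(\xi,\ t\pm(\theta(x)-\theta(\xi))\big).
\end{equation}
Start with $\xi=x_0$ and the data $(f,g)$. Then move outwards from layer to layer, each time taking the common endpoint as $\xi$. The traces of $y$ and $z$ agree at the interfaces, so we obtain a solution in $H^1(S)^2$. The sizes of the successive time shifts add up to at most $\tau$, which gives the support property.

\smallskip
\emph{Step 2. The triangle inequality.} Translations preserve the norm. By \eqref{dal}, the number
\[
N_j=\|(c_jy+z)(x,\cdot)\|+\|(c_jy-z)(x,\cdot)\|
\]
is therefore the same for all $x$ in layer $j$. It bounds both $2m\|y(x,\cdot)\|$ and $2\|z(x,\cdot)\|$ there. At the common endpoint $\xi$ of two adjacent layers $j$ and $k$ we find
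\[
N_k\le N_j+2|c_k-c_j|\,\|y(\xi,\cdot)\|\le\Big(1+\frac{|c_k-c_j|}{m}\Big)N_j .
\]
Since $\sum_j|c_{j+1}-c_j|\le V$, the product of these factors is at most $e^{V/m}$. In the starting layer, $N_j\le2(M\|f\|+\|g\|)$. This gives \eqref{est}, for every $n$.

\smallskip
\emph{Step 3. The weak limit.} Denote these solutions by $(y_n,z_n)$. Estimate \eqref{est} bounds them and their $t$-derivatives in $L^2(S)$, and the equations then bound their $x$-derivatives. Hence a subsequence converges weakly in $H^1(S)^2$ to some $(y,z)$, with the required support. We have $\sigma_n\to\sigma$ at every continuity point of $\sigma$, hence a.e. and boundedly. So $\sigma_n\phi\to\sigma\phi$ in $L^2(S)$ for each $\phi\in L^2(S)$, and $(y,z)$ solves \eqref{sys2}.

For each $x\in[0,L]$, the trace on $\{x\}\times\R$ is a bounded linear map from $H^1(S)$ to $L^2(\R)$. The traces therefore converge weakly in $L^2(\R)$, and also weakly in $H^1(\R)$, where they are bounded. Thus the data at $x_0$ and the estimate \eqref{est} pass to the limit.
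\end{proof}

It remains to check that \eqref{sys}--\eqref{bc} is the same problem as \eqref{wave}. This is routine and does not involve the variation of the coefficients. We include it so that no well-posedness theorem has to be quoted.

\begin{lemma}\label{equiv}
\begin{itemize}
\item[(a)] Let $(y,z)$ be as in Proposition \ref{cauchy}, with $z(L,\cdot)=0$. Then $y\in C(\R;H^1(0,L))\cap C^1(\R;L^2(0,L))$, and \eqref{weak} holds with $u$ defined by \eqref{bc}.
\item[(b)] If $y$ is a finite energy solution and $z=-\int_x^L\rho y_t\,d\xi$, then $(y,z)$ is an $H^1$ solution of \eqref{sys}--\eqref{bc}. Finite energy solutions are unique.
\end{itemize}
\end{lemma}

\begin{proof}
If $z_x=\rho y_t$ and $z(L,\cdot)=0$, an integration by parts turns \eqref{weak} into
\[
\frac{d}{dt}\Big(z(0,t)\varphi(0)+\int_0^Lz\varphi'\,dx\Big)=a(0^+)u(t)\varphi(0)+\int_0^Lay_x\varphi'\,dx.
\]
As $\varphi(0)\in\R$ and $\varphi'\in L^2(0,L)$ are arbitrary, this is equivalent to the two remaining equations in \eqref{sys}--\eqref{bc}.

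Only uniqueness and continuity in time are left. An $H^1$ solution of \eqref{sys} satisfies
\begin{equation}\label{cons}
(\rho y^2+z^2/a)_t=2(yz)_x .
\end{equation}
Hence, when $z(L,\cdot)=0$,
\begin{equation}\label{balance}
\Big[\int_0^L(\rho y^2+z^2/a)\,dx\Big]_{s}^{t}=-2\int_s^t y(0,r)z(0,r)\,dr .
\end{equation}
For the difference of two finite energy solutions, $y$ and $z$ vanish at $t=0$, and $z(0,\cdot)=0$ by \eqref{bc}. So \eqref{balance} gives uniqueness.

In case (a), let $D_h$ be the difference quotient in $t$ with step $h$. Apply \eqref{balance} to $(D_h-D_k)(y,z)$, with $s$ to the left of the support. Since $y(0,\cdot)$ and $z(0,\cdot)$ lie in $H^1(\R)$, the right-hand side tends to $0$ as $h,k\to0$, uniformly in $t$. Hence $D_h(y,z)$ converges uniformly in $t$ with values in $L^2(0,L)^2$, and its limit $(y_t,ay_x)$ is continuous.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
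Extend $p$ by zero for $t<t_0$, and then evenly about $t=T$. This gives $P\in H^1(\R)$, supported in $[t_0,2T-t_0]$, with $\|P\|=\sqrt2\|p\|_{H^1(t_0,T)}$. Let $(y,z)$ be given by Proposition \ref{cauchy} with data $(P,0)$ at $x_0=L$, and set
\[
u(t)=\frac1{a(0^+)}\,\frac{d}{dt}z(0,t).
\]
By \eqref{est}, $u$ lies in $L^2$ and obeys the stated bound. Since $t_0\ge\tau$, the function $y$ vanishes for $t<0$. By Lemma \ref{equiv}, it is the unique finite energy solution of \eqref{wave} with zero initial data. By construction, $y(L,\cdot)=P$.
\end{proof}

\section{General data and sidewise plus exact control}\label{s4}

We now allow any $(y_0,y_1)\in H^1(0,L)\times L^2(0,L)$. We may also impose a final state in the same space:
\begin{equation}\label{final}
y(\cdot,T)=y_0^T,\qquad y_t(\cdot,T)=y_1^T .
\end{equation}
Let $\bar y$ be the free solution ($u=0$) with data $(y_0,y_1)$ at $t=0$. It is defined for all $t\in\R$ by
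\[
\bar y(t)=\cos(t\sqrt A)\,y_0+\frac{\sin(t\sqrt A)}{\sqrt A}\,y_1,
\]
where $A$ is the self-adjoint operator in $L^2(\rho\,dx)$ associated with the form $\int_0^La\varphi'\psi'\,dx$ on $H^1(0,L)$. Likewise, let $\tilde y$ be the free solution satisfying \eqref{final}.

\begin{theorem}\label{general}
Assume \eqref{coef}. Let the initial and final data lie in $H^1(0,L)\times L^2(0,L)$, and let $t_0\ge\tau$.
\begin{itemize}
\item[(a)] Let $T>t_0$ and $p\in H^1(t_0,T)$. If $t_0>\tau$, some $u\in L^2(0,T)$ produces a finite energy solution of \eqref{wave} satisfying \eqref{track}. If $t_0=\tau$, this holds if and only if $p(\tau)=\bar y(L,\tau)$.
\item[(b)] Let $T>2t_0$ and $p\in H^1(t_0,T-t_0)$. If $t_0>\tau$, some $u\in L^2(0,T)$ produces a finite energy solution satisfying both \eqref{final} and $y(L,\cdot)=p$ on $(t_0,T-t_0)$. If $t_0=\tau$, this holds if and only if $p(\tau)=\bar y(L,\tau)$ and $p(T-\tau)=\tilde y(L,T-\tau)$.
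\end{itemize}
\end{theorem}

\begin{remark}
Taking $t_0=L\beta$ shows exactly for which data Theorems 2.1 and 4.1 of \cite{Z} hold.
\begin{itemize}
\item If $\rho/a$ is not constant, then $L\beta>\tau$. Both statements hold for all finite energy data, even without their conditions on the endpoint values of $p$.
\item If $\rho/a$ is constant, Theorem 2.1 of \cite{Z} holds exactly when $\bar y(L,L\beta)=0$. It fails, for instance, for $y_0=1$ and $y_1=0$, where $\bar y\equiv1$. For general data, the hypothesis $p(L\beta)=0$ must be read as $p(L\beta)=\bar y(L,L\beta)$. Theorem 4.1 of \cite{Z} needs the same adjustment at both endpoints.
\end{itemize}
\end{remark}

The proof uses uniqueness for the sidewise problem, which follows from existence by the classical argument of Holmgren.

\begin{lemma}\label{uniq}
Let $(y,z)$ solve \eqref{sys} in $S$ and be of class $H^1$ on bounded time intervals. If it vanishes on $\{x_0\}\times(t_1-\tau,t_2+\tau)$ for some $x_0\in[0,L]$, then it vanishes on $(0,L)\times(t_1,t_2)$.
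\end{lemma}

\begin{proof}
Let $x_1\in[0,L]$ and $f,g\in C_c^\infty(t_1,t_2)$. Let $(Y,Z)$ be given by Proposition \ref{cauchy} with data $(f,g)$ at $x_1$. Integrating the identity $(\rho yY+zZ/a)_t=(yZ+zY)_x$ over the strip between $x_0$ and $x_1$ gives
\[
\int_\R\big(y(x_1,t)g(t)+z(x_1,t)f(t)\big)\,dt=\int_\R(yZ+zY)(x_0,t)\,dt=0.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{general}]
\emph{Step 1. Traces of free solutions.} Let $\bar z$ be the potential of $\bar y$ given by Lemma \ref{equiv}(b), and let $R>0$. By Fubini's theorem, there is an $x_0$ at which the traces of $\bar y$ and $\bar z$ belong to $H^1(-R-\tau,R+\tau)$. Extend them to compactly supported functions in $H^1(\R)$ and apply Proposition \ref{cauchy}. By Lemma \ref{uniq}, the resulting solution equals $(\bar y,\bar z)$ for $|t|<R$. So \eqref{est} gives $\bar y(L,\cdot)\in H^1_{\rm loc}(\R)$. The same holds for $\tilde y$.

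\smallskip
\emph{Step 2. Construction of the control.} Choose a compactly supported $P\in H^1(\R)$ equal to $\bar y(L,\cdot)$ on $(-\tau-1,\tau)$ and to $p$ on the tracking interval. In case (b), require also $P=\tilde y(L,\cdot)$ on $(T-\tau,T+\tau+1)$. If $t_0>\tau$, the gaps between these intervals can be filled with affine functions. If $t_0=\tau$, the pieces match by assumption.

Let $(y,z)$ be given by Proposition \ref{cauchy} with data $(P,0)$ at $x=L$, and define $u$ by \eqref{bc}. By Lemma \ref{uniq}, $y=\bar y$ for $-1<t<0$ and, in case (b), $y=\tilde y$ for $T<t<T+1$. By Lemma \ref{equiv}(a), $y$ is a finite energy solution with the required data.

\smallskip
\emph{Step 3. Necessity.} This is the finite speed of propagation. Let $y$ be a finite energy solution starting from rest, with potential $z$. Multiply \eqref{cons} by $(\theta(x)-t)_+$ and integrate over $(0,L)\times(0,s)$. The weight vanishes at $x=0$ and $z$ vanishes at $x=L$, so
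\[
\int_0^L(\theta(x)-s)_+\Big(\rho y^2+\frac{z^2}{a}\Big)(x,s)\,dx
=-\iint_{0<t<\min(s,\theta(x))}\Big(\sqrt\rho\,y+\frac z{\sqrt a}\Big)^2dx\,dt\le0 .
\]
Thus $y(x,s)=0$ for $s<\theta(x)$ and, by continuity, $y(L,s)=0$ for $s\le\tau$. For general data, we apply this to $y-\bar y$ and get $y(L,\tau)=\bar y(L,\tau)$, whatever the control. Reversing time gives the condition at $T-\tau$.
\end{proof}

\section{Convolution representation and open problems}\label{s5}

Steps 1 and 2 of Proposition \ref{cauchy} work for any translation invariant norm. This yields a formula for the control, in the spirit of \cite{PR}.

\begin{prop}
Assume \eqref{coef}. There is a finite signed measure $\mu$ on $[-\tau,\tau]$, depending only on $\rho$ and $a$, such that the controls constructed above are $u=\mu*P'$. In particular, in Theorem \ref{main}, a target in $W^{1,q}(t_0,T)$ with $2\le q\le\infty$ is tracked by a control in $L^q(0,T)$.
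\end{prop}

\begin{proof}
Run those two steps with the data $(\delta_0,0)$ at $x=L$ and the total variation norm of measures. The second component at $x=0$ has the form $a(0^+)\mu_n$, where $\mu_n$ is a finite combination of Dirac masses in $[-\tau,\tau]$ whose norm is bounded in $n$. Since \eqref{dal} commutes with convolution, the data $(P,0)$ give $z_n(0,\cdot)=a(0^+)\mu_n*P$.

Fix a subsequence along which $\mu_n$ converges weakly-$*$ to some $\mu$. As $P$ is continuous, $\mu_n*P\to\mu*P$ pointwise and boundedly. By Lemma \ref{uniq}, the weak limit $(y,z)$ does not depend on the subsequence. Hence $z(0,\cdot)=a(0^+)\mu*P$, and we differentiate in $t$.
\end{proof}

The proofs use bounded variation only for the product $\rho a$, and $a(0^+)$ only as a normalising constant. The results therefore hold for measurable $\rho$ and $a$, bounded above and below by positive constants, with $\rho a\in BV(0,L)$, provided $a(0^+)$ in \eqref{weak} is replaced by a fixed number in $[a_0,a_1]$.

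Two questions lie beyond this argument. The triangle inequality ignores cancellations between reflections, so it does not reach the Zygmund-type coefficients for which classical observability is proved in \cite{FZ}. We also do not address the question, raised in \cite[Section 5]{Z}, of deriving sidewise observability from an inequality of Ingham type.

\end{document}
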